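Claude

*Autonomous unpublished manuscript*

Probability Theory/Statistics

# An elementary proof of the Chung–Smirnov property for the smoothed Kaplan–Meier estimator

**Abstract**

Let $\dot F_n$ be the Kaplan–Meier estimator of a distribution function $F$ under independent right censoring, smoothed by a centred, compactly supported probability kernel with bandwidth $a_n=o((\log\log n/n)^{1/4})$. Suppose that $F$ has a density with bounded derivative. We give a short proof of the law of the iterated logarithm of Ould-Saïd and Yazourh-Benrabah (2003) for $\sup_{x\le T}|\dot F_n(x)-F(x)|$, where $T$ lies below the right endpoint of the observations, and we correct a factor 2 in its statement. The only limit theorems quoted are the classical laws of the iterated logarithm for sums and for the ordinary empirical distribution function. The censoring distribution is arbitrary, and the bandwidth may tend to zero arbitrarily fast.

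**Résumé**

**Une preuve élémentaire de la propriété de Chung–Smirnov pour l'estimateur de Kaplan–Meier lissé.** Nous redémontrons, en corrigeant un facteur 2, le théorème d'Ould-Saïd et Yazourh-Benrabah (2003) à partir de deux lois classiques du logarithme itéré. La densité a une dérivée bornée, le noyau est une densité centrée à support compact, la fenêtre est $o((\log\log n/n)^{1/4})$, et l'on s'arrête avant l'extrémité droite du support des observations.

## Version française abrégée

La preuve porte sur un seul processus $M_n$, différence entre le processus de comptage normalisé des décès et son compensateur. L'erreur de Kaplan–Meier s'exprime par l'intégrale d'un poids monotone par rapport à $M_n$. C'est donc un mélange d'accroissements de $M_n$, voir (12). Remplacer ce poids par sa limite ne fait que déplacer un peu les extrémités de ces accroissements, et il en va de même du lissage. Une seule estimation d'oscillation, (10), traite ainsi les deux opérations. La constante résulte ensuite d'un calcul de variance.

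## 1. Introduction

Consider independent and identically distributed (iid) lifetimes $X_i$ with continuous distribution function (df) $F$ and, independently of them, iid censoring times $C_i$ with arbitrary df $G$. We allow $C_i=+\infty$, so that $G=0$ describes complete data. The sample consists of $Z_i=X_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{X_i\le C_i\}}$, $i\le n$. Write $H$ for the df of $Z_1$, and put $T_H=\sup\{x:H(x)<1\}$ and $S=1-F$.

In terms of the ordered observations $Z_{(i)}$ and their indicators $\delta_{(i)}$, the Kaplan–Meier estimator (KME) [12] is $\widehat F_n=1-\widehat S_n$, where

$$\widehat S_n(x)=\prod_{i:\,Z_{(i)}\le x}\Big(1-\frac1{n-i+1}\Big)^{\delta_{(i)}}\quad\text{for }x<Z_{(n)},\tag{1}$$

and $\widehat S_n(x)=0$ otherwise. Its asymptotic variance at $x<T_H$ is $S(x)^2d(x)$ (Breslow and Crowley [1]), with

$$d(x)=\int_{-\infty}^x\frac{\mathrm dF}{(1-F)^2(1-G)}.\tag{2}$$

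A kernel $K$ and a bandwidth $a_n$ define the smoothed KME

$$\dot F_n(x)=\int\widehat F_n(x-a_nu)K(u)\,\mathrm du.\tag{3}$$

For complete data, the law of the iterated logarithm (LIL) for the maximal deviation of (3) is due to Winter [17] and Degenhardt [4]. The comparison of smoothed and unsmoothed estimators through oscillations of the empirical process appears in Yukich [18] and Fernholz [6].

Ould-Saïd and Yazourh-Benrabah [15] treated censored data. Their proof combines the LIL of Csörgő and Horváth [3] for the KME, the iid and Gaussian strong approximations of Major and Rejtő [14], and Stute's theorem on oscillation moduli. Functional LILs for product-limit estimators (Gu and Lai [10]) and limit laws for their increments (Deheuvels and Einmahl [5]) offer other starting points, but the main work then lies in the theorem quoted.

This Note uses no limit theorem for censored data and no strong approximation. The weight in the standard integral identity for the KME is monotone, so $\widehat F_n-F$ is a mixture of increments of one iid average $M_n$. Linearizing the KME and smoothing it both amount to moving the endpoints of these increments slightly. One crude oscillation bound therefore handles both.

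## 2. Result

Put $b_n=(n/(2\log\log n))^{1/2}$ for $n\ge3$, $\|g\|=\sup_x|g(x)|$ and $\|g\|_T=\sup_{x\le T}|g(x)|$. We quote two classical facts. If $D_n$ is the empirical df of an iid real sequence with df $D$, then (Smirnov [16], Chung [2])

$$\limsup_{n\to\infty}b_n\|D_n-D\|\le\tfrac12\quad\text{a.s.}\tag{4}$$

Equality holds for continuous $D$, and the general inequality follows by the quantile transformation. If the $\xi_i$ are iid, bounded and centred, then (see Hartman and Wintner [11])

$$\limsup_{n\to\infty}b_n\Big|\frac1n\sum_{i=1}^n\xi_i\Big|=(\mathbb E\xi_1^2)^{1/2}\quad\text{a.s.}\tag{5}$$

The kernel and the bandwidth are subject to

$$K\text{ is a probability density vanishing outside }[-1,1],\qquad\int uK(u)\,\mathrm du=0,\tag{6}$$

$$a_n>0,\qquad b_na_n^2\to0.\tag{7}$$

**Theorem 2.1.** *Assume* (6) *and* (7), *and let $F$ have a density $f$ with bounded derivative. For every $T<T_H$, almost surely,*

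$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}\|\dot F_n-F\|_T=C_{F,G}:=\sup_{x\le T}\,(1-F(x))\,d(x)^{1/2}.\tag{8}$$

**Remarks.**

1. The normalization printed in [15] is $(2n/\log\log n)^{1/2}=2b_n$, for which the constant must read $2C_{F,G}$. Indeed, if $G=0$ and $F(T)\ge1/2$, then $C_{F,G}=\sup_{x\le T}(F(x)S(x))^{1/2}=1/2$, whereas the classical constant for that normalization is 1.

2. The further bandwidth conditions of [15], such as monotonicity and $\log(1/a_n)/(na_n)\to0$, are not needed.

3. Identity (11) below is the Duhamel equation; see Gill [8]. The linear term $L_n$ is the usual one. Much finer remainder bounds than (13) are known [9,13,14], but (13) suffices here. The empirical-process oscillation bound behind (10) is also classical, and as far as I recall, the device of applying (4) inside an interval goes back to Finkelstein [7]. All of these are proved below. The simplification comes from the layer-cake formula (12).

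**Proof.** Fix $\tau\in(T,T_H)$. We work on $[-\infty,\tau]$, and $\int_s^t$ means $\int_{(s,t]}$. Let $\Lambda=-\log S$ and

$$N_n(t)=\frac1n\sum_{i=1}^n\mathbb 1_{\{Z_i\le t,\ \delta_i=1\}},\qquad Y_n(t)=\frac1n\sum_{i=1}^n\mathbb 1_{\{Z_i\ge t\}}.$$

Their means are $y(t):=\mathbb EY_n(t)=S(t)(1-G(t-))\ge y(\tau)>0$ and $N(t):=\mathbb EN_n(t)=\int_{-\infty}^ty\,\mathrm d\Lambda$. Define

$$M_n(t)=N_n(t)-\int_{-\infty}^tY_n\,\mathrm d\Lambda=(N_n-N)(t)-\int_{-\infty}^t(Y_n-y)\,\mathrm d\Lambda\tag{9}$$

and

$$\omega_n(\eta)=b_n\sup\big\{|M_n(t)-M_n(s)|:\ s,t\in[-\infty,\tau],\ |F(t)-F(s)|\le\eta\big\}.$$

*Oscillations.* We claim that, almost surely,

$$\sup_n\omega_n(1)<\infty\qquad\text{and}\qquad\lim_{\eta\downarrow0}\limsup_{n\to\infty}\omega_n(\eta)=0.\tag{10}$$

Take an interval $(s,t]$ with $p=N(t)-N(s)>0$. The successive uncensored observations that fall in it form an iid sequence. Call its df $D$ and its empirical dfs $D_k$, and let $k_n=n(N_n(t)-N_n(s))$. For $x\in[s,t]$,

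$$(N_n-N)(x)-(N_n-N)(s)=\frac{k_n}n(D_{k_n}-D)(x)+\Big(\frac{k_n}n-p\Big)D(x).$$

Since $k_n/n\to p$, we have $b_nk_n/n\sim\sqrt p\,b_{k_n}$. By (4) and (5),

$$\limsup_{n\to\infty}b_n\sup_{s\le x\le t}|(N_n-N)(x)-(N_n-N)(s)|\le\tfrac32\sqrt p\le\tfrac32\sqrt{F(t)-F(s)}\quad\text{a.s.}$$

This bound is trivial if $p=0$.

Now cut $[-\infty,\tau]$ into finitely many consecutive cells of $F$-mass $\eta$, the last possibly lighter. An interval of mass at most $\eta$ splits into at most three pieces, each within one cell, and each piece contributes at most $3\sqrt\eta$ to the upper limit. Such an interval also has $\Lambda$-mass at most $\eta/S(\tau)$. Applying (4) to $Y_n-y$ in (9), we get

$$\limsup_{n\to\infty}\omega_n(\eta)\le9\sqrt\eta+\frac{\eta}{2S(\tau)}\quad\text{a.s.}$$

Taking $\eta=1,\frac12,\frac13,\dots$ proves (10). As $\omega_n$ is nondecreasing, (10) gives $\omega_n(\eta_n)\to0$ whenever $\eta_n\to0$, even if $\eta_n$ depends on the sample.

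*The KME as a mixture of increments.* Since $F$ is continuous, almost surely no uncensored observation is tied with another observation. Take $n$ so large that $Z_{(n)}>\tau$ and $Y_n(\tau)\ge y(\tau)/2$. Then (1) reads $\mathrm d\widehat S_n(t)=-\widehat S_n(t-)\,\mathrm dN_n(t)/Y_n(t)$. Also $\mathrm d(1/S)=\mathrm d\Lambda/S$, so the product rule yields

$$\frac{\widehat F_n(x)-F(x)}{S(x)}=1-\frac{\widehat S_n(x)}{S(x)}=\int_{-\infty}^xw_n\,\mathrm dM_n,\qquad w_n(t)=\frac{\widehat S_n(t-)}{S(t)Y_n(t)}.\tag{11}$$

We compare $\widehat F_n-F$ with

$$L_n(x)=S(x)\int_{-\infty}^xw\,\mathrm dM_n,\qquad w=1/y.$$

Both weights are positive, left-continuous and bounded by $W=2/(S(\tau)y(\tau))$. Both are *nondecreasing*. For $w_n$, this holds because $1/S$ is nondecreasing, an uncensored observation multiplies $\widehat S_n$ and $Y_n$ by the same factor, and a censored one lowers only $Y_n$.

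Set $q_n(r)=\sup\{t\le\tau:w_n(t)\le r\}$, with $\sup\emptyset=-\infty$, and define $q$ from $w$ in the same way. Then $w_n(t)=\int_0^W\mathbb 1_{\{t>q_n(r)\}}\,\mathrm dr$, and likewise for $w$. Fubini's theorem gives

$$\begin{aligned}\widehat F_n(x)-F(x)&=S(x)\int_0^W\big[M_n(x)-M_n(x\wedge q_n(r))\big]\,\mathrm dr,\\ L_n(x)&=S(x)\int_0^W\big[M_n(x)-M_n(x\wedge q(r))\big]\,\mathrm dr.\end{aligned}\tag{12}$$

*Moving the endpoints.* The first line of (12) shows that $\|1-\widehat S_n/S\|_\tau\le W\omega_n(1)/b_n\to0$. Since also $\|Y_n-y\|\to0$, we have $\varepsilon_n:=\|w_n-w\|_\tau\to0$. Moreover,

$$q(r-\varepsilon_n)\le q_n(r)\le q(r+\varepsilon_n).$$

Hence $F(q_n(r))\to F(q(r))$ at every continuity point of the monotone function $F\circ q$, and so for almost every $r$. Subtract the two lines of (12). By (10) and bounded convergence,

$$b_n\|\widehat F_n-F-L_n\|_\tau\le\int_0^W\omega_n\big(|F(q_n(r))-F(q(r))|\big)\,\mathrm dr\longrightarrow0.\tag{13}$$

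The second line of (12) also shows that, for $s,t\le\tau$ with $|F(t)-F(s)|\le\eta$,

$$b_n|L_n(t)-L_n(s)|\le\Omega_n(\eta):=W\big(2\omega_n(\eta)+\eta\,\omega_n(1)\big).\tag{14}$$

Clearly $\Omega_n$ satisfies (10) too.

By (7), $a_n\to0$. Thus $T+a_n\le\tau$ eventually, and $\eta_n:=\sup_x(F(x+a_n)-F(x))\to0$ by uniform continuity. Insert $\widehat F_n=(\widehat F_n-F-L_n)+L_n+F$ into (3). Use (13) for the first term, (14) for the second, and Taylor's formula with (6) for the third. This gives, almost surely,

$$b_n\|\dot F_n-F-L_n\|_T\le b_n\|\widehat F_n-F-L_n\|_\tau+\Omega_n(\eta_n)+\tfrac12\|f'\|\,b_na_n^2\longrightarrow0.\tag{15}$$

*The constant.* Because $F$ is continuous, (2) can be written $d(x)=\int_{-\infty}^xw\,\mathrm d\Lambda$, and $d$ is continuous. For fixed $x\le T$, $L_n(x)/S(x)$ is the average of $n$ iid copies of the bounded variable $U-V$, where

$$U=\delta_1\mathbb 1_{\{Z_1\le x\}}w(Z_1),\qquad V=\int_{-\infty}^x\mathbb 1_{\{Z_1\ge t\}}w(t)\,\mathrm d\Lambda(t)=d(Z_1\wedge x).$$

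Note that $V^2=2\int_{-\infty}^x\mathbb 1_{\{Z_1\ge t\}}d(t)w(t)\,\mathrm d\Lambda(t)$. From $\mathrm dN=y\,\mathrm d\Lambda$ and $wy=1$ we obtain

$$\mathbb EU=\mathbb EV=\Lambda(x),\qquad\mathbb EU^2=d(x),\qquad\mathbb EV^2=2\int_{-\infty}^xd(t)\,\mathrm d\Lambda(t)=2\,\mathbb E(UV).$$

So $U-V$ is centred with variance $d(x)$. By (5), almost surely,

$$\limsup_{n\to\infty}b_n|L_n(x)|=S(x)\,d(x)^{1/2}\quad\text{for every rational }x\le T.\tag{16}$$

For the upper bound, let $\eta>0$. Choose finitely many rationals $x_j\le T$ such that every $x\le T$ satisfies $|F(x)-F(x_j)|\le\eta$ for some $j$. By (14) and (16),

$$\limsup_{n\to\infty}b_n\|L_n\|_T\le C_{F,G}+\limsup_{n\to\infty}\Omega_n(\eta),$$

and the last term tends to zero with $\eta$. The lower bound $\limsup_nb_n\|L_n\|_T\ge C_{F,G}$ follows from (16) and the continuity of $Sd^{1/2}$. Together with (15), these two bounds prove (8). ∎
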